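\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb T}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\LL}{\mathbb L}
\newcommand{\MM}{\mathbb M}
\newcommand{\PP}{\mathcal P}
\newcommand{\HH}{\mathcal H}
\newcommand{\VV}{\mathcal V}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}
\newcommand{\glt}{\sim_{\mathrm{GLT}}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Geometric means of degenerate GLT and Toeplitz matrix-sequences:\\
a unilevel symbol cut off along an algebraic curve}
\author{Claude}
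\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the geometric mean $G(C_n+\eps_nI,T_n(f))$ of two unilevel $r$-block matrix-sequences whose Generalized Locally Toeplitz (GLT) symbols both vanish on sets of positive measure. The function $f$ is bounded, positive definite a.e.\ on a finite union $E$ of arcs, and zero elsewhere. The matrices $C_n$ are positive semidefinite, their rows vanish on a finite union $K$ of intervals, and their GLT symbol is positive definite a.e.\ elsewhere. The positive shifts tend to zero, and $\eps_n^{1/n}\to e^{-2\gamma}$ with $0\le\gamma\le\infty$.

We prove that the mean is a GLT sequence. Its symbol is the geometric mean of the symbols, except on a region $\Omega$ where it is zero. The region depends only on $K$, $E$ and $\gamma$, and is bounded by an algebraic curve; we compute it when $K$ is one interval. Within this class, the formula proposed by Ilyas, Khan, Loi and Serra-Capizzano holds if and only if $\gamma=0$. In particular, it can fail for scalar symbols. The main step is the existence of the limit when $K$ has several components. It rests on a maximum principle for norms over a non-Archimedean field, which allows us to compare matrices of unrelated sizes.
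\end{abstract}

\section{Introduction}

The geometric mean
\[
G(A,B)=A^{1/2}\bigl(A^{-1/2}BA^{-1/2}\bigr)^{1/2}A^{1/2}
\]
of two Hermitian positive definite (HPD) matrices goes back to Pusz and Woronowicz \cite{PW}, and it is the central example in the theory of Kubo and Ando \cite{KA}. When $A$ and $B$ come from a discretization, their size grows, and one wants the limiting distribution of the eigenvalues of the mean. The theory of GLT sequences \cite{GS,BGS} is designed for such questions. It attaches to a matrix-sequence a symbol $\kappa(x,\theta)$, a function of position and frequency, which describes the spectrum and respects algebraic operations.

Let $\{A_n\}_n\glt\kappa$ and $\{B_n\}_n\glt\xi$ be HPD. If one of the two symbols is invertible almost everywhere (a.e.), then $\{G(A_n,B_n)\}_n\glt G(\kappa,\xi)$; see \cite[Theorem 10.2]{GS} and \cite{AKS}. The analogous statement for the Karcher mean was recently proved for a.e.\ positive definite symbols \cite{FLST}. Ilyas, Khan, Loi and Serra-Capizzano \cite{IKLS} asked what happens when both symbols degenerate. They proposed the formula
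\begin{equation}\label{eq:conj}
\{G(A_n,B_n)\}_n\glt\widetilde G(\kappa,\xi):=\lim_{\eta\downarrow0}G(\kappa+\eta I,\xi+\eta I),
\end{equation}
as a theorem for commuting symbols and as a conjecture in general. Their first example is the mean of a Toeplitz matrix $T_n(f)$ and a slightly shifted diagonal matrix that vanishes on half of the indices. We find the symbol for a general class of such pairs, in which $f$ vanishes on some arcs. It differs in general from \eqref{eq:conj}.

\subsection*{Main results}

Fix $r\ge1$ and let $\T=\R/2\pi\mathbb Z$. We use the following hypotheses.
\begin{itemize}
\item[\textbf{H1.}] $K\subset(0,1)$ is a union of disjoint open intervals $K_1,\dots,K_k$, with $0<|K|<1$. The matrices $C_n$ are positive semidefinite of size $rn$, and the $j$th block row of $C_n$ is zero whenever $j/n\in K$. Moreover $\{C_n\}_n\glt\kappa$, where $\kappa(x,\theta)$ is positive definite for a.e.\ $(x,\theta)$ with $x\notin K$.
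\item[\textbf{H2.}] $E\ne\T$ is a nonempty finite union of closed arcs. The function $f\in L^\infty(\T;\C^{r\times r})$ is positive definite a.e.\ on $E$ and zero outside $E$.
\item[\textbf{H3.}] $\eps_n>0$, $\eps_n\to0$, and $-\frac1{2n}\log\eps_n\to\gamma\in[0,\infty]$.
\end{itemize}
Typical choices are $C_n=D_n(a)$ and $C_n=D_n(a)^{1/2}T_n(g)D_n(a)^{1/2}$, with $a$ vanishing on $K$. The symbols $\kappa$ and $f$ need not commute.

Under these hypotheses we prove (Theorem \ref{th:main}) that
\begin{equation}\label{eq:main}
\{G(C_n+\eps_nI,T_n(f))\}_n\glt\psi,\qquad
\psi(x,\theta)=\begin{cases}G(\kappa(x,\theta),f(\theta)),&\theta\in E,\ (x,\theta)\notin\Omega,\\ 0,&\text{otherwise.}\end{cases}
\end{equation}
The region $\Omega\subset\R\times E$ contains $K\times E$, depends only on $(K,E,\gamma)$, and is bounded by an algebraic curve (Theorem \ref{th:omega}). If $K$ is one interval, $\Omega$ is given by a weighted equilibrium measure (Theorem \ref{th:one}). For instance, for $K=(x_0-\rho,x_0+\rho)$, $E=[-\omega,\omega]$ and large $\gamma$,
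\[
\Omega=\bigl\{(x,\theta):\ |\theta|<\omega,\quad (x-x_0)^2(\cos\theta-\cos\omega)<\rho^2(1+\cos\theta)\bigr\}.
\]
For several intervals we do not compute the coefficients of the curve. Under H1--H3, formula \eqref{eq:conj} holds exactly when $\gamma=0$ (Corollary \ref{cor:sharp}). So it is valid for polynomial shifts, but the theorems on commuting symbols and the conjecture of \cite{IKLS} are false as stated.

The region has a simple meaning. Observe a stationary process with spectral density $f$ at the times $j\in nK$, with noise of variance $\eps_n$. Then $\Omega$ consists of the pairs $(x,\theta)$ for which the frequency $\theta$ can be predicted at time $nx$. The mean retains only the unpredictable part of $T_n(f)$.

The problem thus concerns the projection onto trigonometric polynomials with frequencies in $nK$, in a weighted $L^2$ space. For one interval this is a Christoffel--Darboux kernel. For fixed weights its local behavior is described by universality theorems; see \cite{Lub}, and \cite{Hua} for several variables. The exponentially small eigenvalues of Toeplitz matrices are likewise governed by scalar potential theory \cite{Fin}. Behind that theory is the fact that a product of polynomials with frequencies in $nK$ and $mK$ has frequencies in $(n+m)K$. This fails when $K$ has gaps, and it is then not clear that different values of $n$ lead to the same limit. Theorem \ref{th:compare} supplies the missing comparison.

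Several ingredients have precedents. The decay of singular values caused by low displacement rank is studied in \cite{BT}, and in \cite{GHM} for multiband prolate matrices. Algebraic curves arising from finite rank conditions on commuting operators are a theme of Liv\v sic's theory \cite{LKMV}. Subharmonic families of norms appear in \cite{CS}. Non-Archimedean limits of exponentially degenerating Hermitian metrics are used in \cite{Par,KNPS}.

\subsubsection*{Structure of the work}

Section \ref{sec:tools} collects the tools. Section \ref{sec:compare} compares exponential rates at different matrix sizes, and Section \ref{sec:region} uses this to construct $\Omega$. Section \ref{sec:mean} proves \eqref{eq:main}. Section \ref{sec:examples} contains explicit symbols and examples, and Section \ref{sec:concl} lists open problems.

\section{Spectral tools}\label{sec:tools}

\subsection{Notation and terminology}

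The circle $\T$ carries normalized Lebesgue measure, and $|\cdot|$ denotes the measure of subsets of $\R$, $\T$ or $\R\times\T$. Relations between subsets of $\R\times\T$ are understood up to null sets. Arcs and intervals have positive length. We write $\|\cdot\|$ for the $L^2$ norm and the operator norm, and $\|\cdot\|_2$ for the Frobenius (Hilbert--Schmidt) norm. Constants $C,c>0$ do not depend on $n$.

Points of the cylinder $\C/2\pi\mathbb Z$ are written $\zeta=\theta-\ii y$, and $e_j(\zeta)=e^{\ii j\zeta}$. For $J\subset\R$, let $\PP_n(J)\subset L^2(\T)$ be the closed span of the $e_j$ with $j/n\in J$, and let $P_J$ be the orthogonal projection onto it. Functions on $\T$ are identified with multiplication operators. Let $V_n:\C^{rn}\to L^2(\T;\C^r)$ be the isometry $v\mapsto\sum_{j=1}^nv_je_j$. The Toeplitz and diagonal sampling matrices are
\[
T_n(f)=V_n^*fV_n,\qquad D_n(a)=\operatorname{diag}_{j=1,\dots,n}a(j/n).
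\]

\subsection{GLT axioms}

We use the following properties of unilevel $r$-block GLT sequences \cite{GS,BGS}. The symbol is defined on $[0,1]\times\T$ and is unique a.e.
\begin{itemize}
\item \textbf{GLT 1.} If $\{A_n\}_n\glt\kappa$ and the $A_n$ are Hermitian, then $\{A_n\}_n\sim_\lambda\kappa$. This means that $\frac1n\tr F(A_n)\to\iint\tr F(\kappa)$ for every $F\in C_c(\R)$.
\item \textbf{GLT 2.} $\{T_n(f)\}_n\glt f$ for $f\in L^1$, and $\{D_n(a)\}_n\glt a$ for Riemann-integrable $a$. If $\|A_n\|_2^2=o(n)$, then $\{A_n\}_n\glt0$.
\item \textbf{GLT 3.} Symbols respect linear combinations and products. They respect inversion when the symbol is invertible a.e.
\item \textbf{GLT 4.} Let $\{B_{n,m}\}_n\glt\kappa_m$ with $\kappa_m\to\kappa$ in measure. Suppose that, for $n\ge n_m$, at most $\eta_mn$ singular values of $A_n-B_{n,m}$ exceed $\eta_m$, where $\eta_m\to0$. Then $\{A_n\}_n\glt\kappa$.
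\end{itemize}

For an operator $B$ on $L^2(\T;\C^r)$, define an $r\times r$ matrix function on $\R\times\T$ by
\[
s_n[B](x,\theta)\,v=e_{-j}(\theta)\,\bigl(B(ve_j)\bigr)(\theta),\qquad j=\lceil nx\rceil .
\]
Its squared $L^2$ norm is $\|B\|_2^2/n$, and $s_n[gB]=g\,s_n[B]$ for a function $g$ on $\T$.

\begin{lemma}\label{lem:column}
If $s_n[B_n]\to\sigma$ in $L^2([0,1]\times\T)$, then $\{V_n^*B_nV_n\}_n\glt\sigma$.
\end{lemma}
\begin{proof}
Approximate $\sigma$ within $\eta$ in $L^2$ by a finite sum $\sum_la_l(x)e_l(\theta)$ with continuous $a_l$. For large $n$,
$\|V_n^*B_nV_n-\sum_lT_n(e_lI)D_n(a_l)\|_2\le2\eta\sqrt n$. Apply GLT 2--GLT 4.
\end{proof}

\subsection{Two polynomial inequalities}

Fix an arc $Q$ and a bounded interval $J$. For $p\in\PP_n(J)$ and $\dist(\zeta,Q)\le t\le\pi$,
\begin{equation}\label{eq:BW}
|p(\zeta)|\le Cn\,e^{Cn\sqrt t}\,\|1_Qp\|.
\end{equation}
Indeed, the Green function of the complement of an arc is $O(\sqrt t)$ at distance $t$, so the Bernstein--Walsh inequality \cite{ST} gives $|p(\zeta)|\le e^{Cn\sqrt t}\max_Q|p|$. Cauchy's formula then gives $\max_Q|p'|\le Cn^2\max_Q|p|$, whence $\max_Q|p|\le Cn\|1_Qp\|$. In particular, there is $C_0$ such that
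\begin{equation}\label{eq:Remez}
\|p\|\le e^{C_0n}\|1_Ep\|,\qquad p\in\PP_n([0,1]).
\end{equation}

If $q$ and $u$ are polynomials in $z=e^{\ii\theta}$ of degrees at most $s$ and $N$, then
\begin{equation}\label{eq:factor}
\|q\|_\infty\|u\|_\infty\le2^s\binom{N+2s}{s}^2\sqrt{N+s+1}\;\|qu\|.
\end{equation}
To see this, write $q=M\prod(1-a_iz)\prod(z-b_j)$ with $|a_i|,|b_j|\le1$, so that $\|q\|_\infty\le2^s|M|$. Divide $qu$ by the first product using power series in $z$, and by the second using power series in $1/z$. Each division increases the $\ell^1$ norm of the coefficients by a factor of at most $\binom{N+2s}{s}$.

\subsection{Norms over valued fields}

A \emph{valued field} is a field $\LL$ with a real absolute value satisfying $|a+b|\le\max(|a|,|b|)$. In our fields the absolute value takes all positive values. Norms satisfy the same ultrametric inequality. A basis $(v_i)$ is \emph{orthogonal} if $\|\sum a_iv_i\|=\max|a_i|\|v_i\|$, and \emph{orthonormal} if moreover $\|v_i\|=1$. We need three standard facts; see \cite{Poo} for the first and \cite[Section 1]{BE} for the others.
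\begin{itemize}
\item \textbf{V1.} Two valued fields of characteristic zero, in which every nonzero rational has absolute value $1$, embed isometrically in a common valued field. One may take a field of Hahn series with real exponents.
\item \textbf{V2.} For each $t<1$, a finite-dimensional normed space over a complete valued field has a basis with $\|\sum a_iv_i\|\ge t\max|a_i|\|v_i\|$.
\item \textbf{V3.} Two norms on $\LL^q$ that have orthogonal bases have a common orthogonal basis.
\end{itemize}
All norms $N$ on $\LL^q$ below have an orthonormal basis; we write $N[v]$ for the norm of $v$. Declaring the induced bases orthonormal defines the dual norm $N^*$, norms on the exterior powers (still denoted by $N$), and the extension of $N$ to $\MM^q$ for a larger valued field $\MM$. Extension keeps orthogonal bases orthogonal. By V3, it preserves inequalities between norms and commutes with the maximum of two norms.

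A family $N(\zeta)$ of norms, with $\zeta$ in an open subset of the cylinder, is \emph{continuous} if $N(\zeta')[v]/N(\zeta)[v]\to1$ uniformly in $v\ne0$ as $\zeta'\to\zeta$. We call it \emph{subharmonic} if it is continuous and $\zeta\mapsto\log N(\zeta)[\xi]$ is subharmonic for every $m$ and every fixed nonzero $\xi\in\bigwedge^m\LL^q$.

\begin{lemma}\label{lem:norms}
\textup{(i)} If $\LL$ is complete, the extension of a subharmonic family to $\MM\supset\LL$ is subharmonic.

\textup{(ii)} If the families $M$ and $N^*$ are subharmonic, then $d(\zeta)=\log\sup_{v\ne0}M(\zeta)[v]/N(\zeta)[v]$ is a continuous subharmonic function.
\end{lemma}
\begin{proof}
(i) Given $\xi\in\bigwedge^m\MM^q$, apply V2 to the $\LL$-span in $\MM$ of its coordinates. We obtain $\xi=\sum b_i\xi_i$, with $b_i\in\MM$ and $\xi_i\in\bigwedge^m\LL^q$, such that
\[
t\max_i|b_i|\,N(\zeta)[\xi_i]\le N(\zeta)[\xi]\le\max_i|b_i|\,N(\zeta)[\xi_i]\qquad\text{for all }\zeta .
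\]
This is checked coordinate by coordinate, in an orthonormal basis for $N(\zeta)$ defined over $\LL$. Letting $t\to1$ shows that $\log N(\zeta)[\xi]$ is a uniform limit of subharmonic functions.

(ii) Continuity is clear. Fix $\zeta_0$ and a basis $(v_i)$ orthogonal for both $M(\zeta_0)$ and $N(\zeta_0)$. Let $v_1,\dots,v_m$ be all the basis vectors that attain the ratio $e^{d(\zeta_0)}$. Put $\xi=v_1\wedge\dots\wedge v_m$, and let $\xi^*$ be the corresponding product of dual basis vectors. Write the identity of $\bigwedge^m$ as $\xi\otimes\xi^*+R$, and measure operator norms from $N(\zeta)$ to $M(\zeta)$.

At $\zeta_0$ the first term has norm $e^{md(\zeta_0)}$, and $R$ has strictly smaller norm. The strict inequality between the two terms persists near $\zeta_0$. There the ultrametric inequality shows that the identity has the same norm as $\xi\otimes\xi^*$. Since the norm of the identity is at most $e^{md(\zeta)}$,
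\[
m\,d(\zeta)\ge\log M(\zeta)[\xi]+\log N^*(\zeta)[\xi^*]
\]
near $\zeta_0$, with equality at $\zeta_0$. The right side is subharmonic. Hence $d$ satisfies the sub-mean value inequality on all small circles about $\zeta_0$.
\end{proof}

\section{Comparison of exponential rates}\label{sec:compare}

Consider finitely many triples $(Q_s,\ell_s,\{c_{s,n}\}_n)$. Here $Q_s$ is a closed arc or $\T$, $\ell_s$ is a linear form on $\C^{k+1}$ with integer coefficients, and $c_{s,n}>0$ satisfies $c_{s,n}^{1/n}\to c_s\in[0,\infty)$. Assume that each coordinate form occurs in a triple with $Q_s=\T$ and $c_s>0$. Define
\[
H_n(\theta)[v]^2=\sum_{s:\ \theta\in Q_s}c_{s,n}^2|\ell_s(v)|^2,\qquad
\tn{u}^2=\int_\T H_n(\theta)[u(\theta)]^2 .
\]
For a list $\mathbf J=(J_0,\dots,J_k)$ of bounded open intervals, possibly overlapping, put
\[
\VV_n(\mathbf J)=\PP_n(J_0)\times\dots\times\PP_n(J_k),\qquad
\mu_n(\mathbf J)=\max\{\|u_0\|_\infty:\ u\in\VV_n(\mathbf J),\ \tn u\le1\}.
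\]

\begin{theorem}\label{th:compare}
If $\overline{J_i}\subset J_i'$ for every $i$, then
$\limsup_n\mu_n(\mathbf J)^{1/n}\le\liminf_n\mu_n(\mathbf J')^{1/n}$.
\end{theorem}

\begin{proof}
\emph{Step 1: pointwise norms.} For large $n$, define Hermitian norms on $\C^{k+1}$ by
\[
N_n(\zeta)[v]=\min\{\tn u:\ u\in\VV_n(\mathbf J),\ u(\zeta)=v\}.
\]
The space $\VV_n(\mathbf J)$ is invariant under complex translations. Applying \eqref{eq:BW} to each $\ell_s(u)$ on $Q_s$ therefore gives
\begin{equation}\label{eq:equi}
N_n(\zeta+\tau)\le Cn\,e^{Cn\sqrt{|\tau|}}N_n(\zeta)\quad(|\tau|\le1),\qquad
H_n(\theta)\le Cn\,N_n(\theta)\quad(\theta\in\T).
\end{equation}

Call a family of Hermitian norms \emph{holomorphic} if it has the form $\|F(\zeta)v\|$, where $F(\zeta)$ is a linear map into a Hilbert space that depends holomorphically on $\zeta$. For such a family, the logarithm of the norm of each fixed exterior vector is subharmonic. The dual family $N_n^*$ is holomorphic on the whole cylinder, because $N_n^*(\zeta)[\ell]$ is the norm of the functional $u\mapsto\ell(u(\zeta))$ on $\VV_n(\mathbf J)$.

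We next treat $N_n$ itself. Let $z=e^{\ii\theta}$ be the variable on the circle, let $z_0=e^{\ii\zeta}$, and let $\VV^-=\{u\in\VV_n(\mathbf J):zu\in\VV_n(\mathbf J)\}$. The elements of $\VV_n(\mathbf J)$ that vanish at $\zeta$ form the space $(z-z_0)\VV^-$. Fix integers $j_i\in nJ_i$ and put $u_{\zeta,v}=(v_i(z/z_0)^{j_i})_i$. For $y\ne0$, define
\[
F(\zeta)v=\frac{u_{\zeta,v}}{z-z_0}\quad\text{in the Hilbert space }\bigl(L^2(\T;\C^{k+1}),\tn\cdot\bigr)/\VV^- .
\]
This map is holomorphic in $\zeta$, and $\|F(\zeta)v\|$ is the minimum of $\tn{u/(z-z_0)}$ over $u\in\VV_n(\mathbf J)$ with $u(\zeta)=v$. So, locally off $\T$, the family $N_n$ is within a constant factor of a holomorphic family.

Now let $\theta_0\in\T$. Choose an open arc $B\ni\theta_0$ that meets only those $Q_s$ which contain $\theta_0$. Then $H_n(\theta)\le H_n(\theta_0)$ on $B$. The map
\[
F_1(\zeta)v=\frac{u_{\zeta,v}-1_Bv}{z-z_0}\pmod{\VV^-}
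\]
is holomorphic in a full neighborhood of $\theta_0$, and there $\|(F-F_1)(\zeta)v\|\le C|y|^{-1}H_n(\theta_0)[v]$. Hence, near $\theta_0$, the norm $(N_n(\zeta)^2+H_n(\theta_0)^2)^{1/2}$ is within a factor $C/|y|$ of the holomorphic family $(\|F_1(\zeta)v\|^2+H_n(\theta_0)[v]^2)^{1/2}$.

\emph{Step 2: the limit along an ultrafilter.} Let $\mathcal U$ be a free ultrafilter on $\mathbb N$. On complex sequences $a=(a_n)$ with $\sup|a_n|^{1/n}<\infty$, put $|a|=\lim_{\mathcal U}|a_n|^{1/n}$. The quotient by $\{|a|=0\}$ is a complete valued field $\LL$, Robinson's asymptotic field \cite{LR}. Nonzero constant sequences have absolute value $1$.

The norm $\tn\cdot$ is within a factor $e^{Cn}$ of the $L^2$ norm. Therefore $N(\zeta)[v]=\lim_{\mathcal U}N_n(\zeta)[v_n]^{1/n}$ is a norm on $\LL^{k+1}$, and
\begin{equation}\label{eq:growth}
e^{-C}N(\zeta)[v]\le\max_i|v_i|e^{-h_i(y)}\le e^{C}N(\zeta)[v],\qquad h_i(y)=\sup_{x\in J_i}xy .
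\end{equation}
Orthonormal bases for the $N_n(\zeta)$ give an orthonormal basis for $N(\zeta)$. So the passage to the limit commutes with duals and exterior powers.

By \eqref{eq:equi}, the family $N$ is continuous, and the functions $\frac1n\log N_n(\zeta)[\xi_n]$, for $\xi\ne0$, converge locally uniformly along $\mathcal U$. The same holds for the dual norms. The errors $\frac1n\log(C/|y|)$ from Step 1 tend to zero in $L^1_{\rm loc}$, and subharmonicity is preserved under limits in the sense of distributions. Put $H(\theta)[v]=\max_{s:\theta\in Q_s}c_s|\ell_s(v)|$. We have shown:
\begin{itemize}
\item[(a)] $N^*$ is subharmonic everywhere, and $N\ge H$ on $\T$;
\item[(b)] $N$ is subharmonic off $\T$, and $\max(N,H(\theta_0))$ is subharmonic near each $\theta_0\in\T$.
\end{itemize}

\emph{Step 3: two ultrafilters.} Construct $(\LL,N)$ from $\mathbf J$ and an ultrafilter $\mathcal U$ that realizes the upper limit. Construct $(\LL',N')$ from $\mathbf J'$ and an ultrafilter $\mathcal U'$ that realizes the lower limit. By V1, embed both fields in one valued field $\MM$, and extend all norms to $\MM^{k+1}$. By Lemma \ref{lem:norms}(i), properties (a) and (b) persist for both families.

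The two extensions of $H(\theta)$ coincide. Indeed, order the forms with $\theta\in Q_s$ by decreasing $c_s$, and discard each one that depends linearly on its predecessors. This does not change the maximum, since nonzero rationals have absolute value $1$. So $H(\theta)$ has a rational orthogonal basis, and neither the basis nor the norms of its vectors depend on the field.

Let $d(\zeta)=\log\sup_{v\ne0}N'(\zeta)[v]/N(\zeta)[v]$. This function is continuous. By \eqref{eq:growth} and $\overline{J_i}\subset J_i'$, it tends to $-\infty$ as $|y|\to\infty$. By Lemma \ref{lem:norms}(ii), it is subharmonic off $\T$.

Suppose that $d(\theta_0)>0$ at some $\theta_0\in\T$. Since $H(\theta_0)\le N(\theta_0)$, replacing $N'$ by $\max(N',H(\theta_0))$ does not change $d$ near $\theta_0$. So $d$ is subharmonic near $\theta_0$ as well. The maximum principle now gives $d\le0$, that is, $N^*\le N'^*$.

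Apply this inequality to the form $\ell(v)=v_0$ and maximize over $\T$. The convergence in Step 2 is uniform on $\T$, so
\[
\lim_{\mathcal U}\mu_n(\mathbf J)^{1/n}=\max_\T N^*[\ell]\le\max_\T N'^*[\ell]=\lim_{\mathcal U'}\mu_n(\mathbf J')^{1/n}.\qedhere
\]
\end{proof}

\section{The predictable region}\label{sec:region}

In this section all functions are scalar, $K$, $E$ and $\eps_n$ are as in H1--H3, and $n$ is so large that $\eps_n\le1$. Put
\[
w_n=1_E+\eps_n1_{\T\setminus E},\qquad \HH_n=w_n^{1/2}\PP_n(K),\qquad\text{so that}\quad\HH_n^\perp=w_n^{-1/2}\PP_n(\R\setminus K).
\]
Let $\Pi_n$ be the orthogonal projection onto $\HH_n$, and let $\sigma_n=s_n[\Pi_n]$. We use the position operator $X=-\frac{\ii}{n}\frac{d}{d\theta}$, for which $Xe_j=\frac jne_j$, and the two unitary operators
\[
Y=\beta(X),\quad\text{where }\beta(x)=\frac{x-\ii}{x+\ii},\qquad\text{and}\qquad Z=\text{multiplication by }e_1 .
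\]

\subsection{Limits along subsequences}

\begin{lemma}\label{lem:rank}
Let $\mathcal L$ be $\HH_n$ or $\HH_n^\perp$, and let $m\ge1$. There is a space $\mathcal F$ of dimension at most $Cm$ such that
\[
Y^aZ^b(\mathcal L+Y\mathcal L)\subset\mathcal L+\mathcal F\qquad(0\le a,b\le m).
\]
Here $C$ depends only on the numbers of intervals and arcs. If $\varphi$ is a Laurent polynomial of degree at most $s$ and $Q$ is an arc, then $[\varphi(Y),\Pi_n]$, $[\varphi(Z),\Pi_n]$ and $[\varphi(Y),1_Q]$ have rank at most $Cs$.
\end{lemma}
\begin{proof}
Let $g$ be a step function, and let $\delta_l$ be the Dirac masses at its jumps. For $p\in L^2$, the distribution $(X+\ii)\bigl(g(X+\ii)^{-1}p\bigr)-gp$ is a combination of the $\delta_l$. Since $Y=I-2\ii(X+\ii)^{-1}$, the range of $[Y,g]$ lies in the span of the functions $(X+\ii)^{-1}\delta_l\in L^2$.

We have $\mathcal L=g\PP$, where $g=w_n^{\pm1/2}$ and $\PP$ is spanned by exponentials. The space $\PP^+=\sum_{b=0}^mZ^b\PP$ is invariant under $Y$, and $\dim\PP^+/\PP\le Cm$. Also, $Z^b(X+\ii)^{-1}\delta_l$ is a multiple of $(X+\ii-b/n)^{-1}\delta_l$. By partial fractions, all the spaces in question lie in
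\[
g\PP^++\operatorname{span}\bigl\{(X+\ii)^{-a}\delta_l,\ (X+\ii-b/n)^{-1}\delta_l:\ 1\le a\le m+1,\ 1\le b\le m\bigr\}.
\]
This proves the first statement. Applied to both $\HH_n$ and $\HH_n^\perp$, it shows that $[Y,\Pi_n]$ and $[Z,\Pi_n]$ have bounded rank. Finally, for a unitary $U$, the range of $[\varphi(U),B]$ lies in $\sum_{-s\le a<s}U^a\ran[U,B]$.
\end{proof}

\begin{lemma}\label{lem:compact}
The sequence $\sigma_n$ is relatively compact in $L^2(\R\times\T)$. Every subsequential limit is the indicator of a set $\Sigma$ with $|\Sigma|=|K|$. Along the corresponding subsequence, for $g\in L^\infty(\T)$ and every interval $J\subset\R$,
\begin{equation}\label{eq:traces}
\frac1n\|g\Pi_nP_J\|_2^2\to\iint_{\Sigma\cap(J\times\T)}|g|^2,\qquad \|[\Pi_n,g]\|_2^2=o(n).
\end{equation}
\end{lemma}
We call such a set $\Sigma$ a \emph{limit set}.
\begin{proof}
The squared norm of $\sigma_n$ is $\dim\HH_n/n$, which tends to $|K|$. Fix $\eta>0$ and let $S=\lceil\eta n\rceil$.

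\emph{Decay in $x$.} The polynomials $p\in\PP_n(K)$ that vanish to order $S$ at all endpoints of $E$ form a subspace of codimension at most $CS$. For these, $h=w_n^{1/2}p$ satisfies $X^Sh=w_n^{1/2}X^Sp$. So $\|X^Sh\|\le\|p\|\le e^{C_0n}\|h\|$ by \eqref{eq:Remez}. If $L>e^{C_0/\eta}$, then $\|P_{\{|x|>L\}}h\|\le e^{-cn}\|h\|$. Hence $\|\Pi_nP_{\{|x|>L\}}\|_2^2\le CS+o(1)$.

\emph{Regularity in $x$.} Translating $\sigma_n$ by $s/n$ in $x$ amounts to conjugating $\Pi_n$ by $Z^s$, and $\|[Z^s,\Pi_n]\|_2^2\le C|s|$. Thus $\|\sigma_n(\cdot+t,\cdot)-\sigma_n\|^2\le C(|t|+1/n)$.

\emph{Regularity in $\theta$.} Let $\pi_{ij}=\langle\Pi_ne_j,e_i\rangle$. For $1\le s\le S$,
\[
\sum_{i,j}|\pi_{ij}|^2\,|\beta(i/n)^s-\beta(j/n)^s|^2=\|[Y^s,\Pi_n]\|_2^2\le CS .
\]
The average over $s$ of the second factor is at least $1$ when $|\beta(i/n)-\beta(j/n)|\ge4/S$. For large $n$, this holds whenever $|j|\le Ln$ and $|i-j|\ge m_0$, where $m_0$ depends only on $L$ and $\eta$. So, on $|x|\le L$, the Fourier modes of $\sigma_n$ of order at least $m_0$ have total squared norm at most $C\eta$.

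The Kolmogorov--Riesz criterion now gives compactness. Let $\sigma$ be a limit. For a trigonometric polynomial $g$ and a bounded interval $J$, the traces of $P_Jg\Pi_nP_J$ and $P_J\Pi_ng\Pi_nP_J$ differ by $O(1)$, by Lemma \ref{lem:rank}. Dividing by $n$ gives $\iint_{J\times\T}g\sigma=\iint_{J\times\T}g|\sigma|^2$. Hence $\sigma=|\sigma|^2$, and $\sigma$ is an indicator.

The first relation in \eqref{eq:traces} follows from the definition of $\sigma_n$. The second holds for trigonometric polynomials by Lemma \ref{lem:rank}. It extends to bounded $g$ by applying the first, with $J=\R$, to the difference between $g$ and its Fej\'er means.
\end{proof}

\begin{lemma}\label{lem:curve}
For each limit set $\Sigma$ there is a nonzero polynomial $R$ in two variables such that $1_\Sigma$ is a.e.\ constant on each component of $\{(x,\theta):R(x,e^{\ii\theta})\ne0\}$. The degree of $R$ is bounded in terms of the numbers of intervals and arcs.
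\end{lemma}
\begin{proof}
For $U\in\{Y,Z\}$, put $\Delta_U=U\Pi_nU^{-1}-\Pi_n$. This operator has bounded rank and bounded norm, and
\[
\ran\Delta_U\subset(\HH_n+U\HH_n)\cap(\HH_n^\perp+U\HH_n^\perp).
\]
Let $\mathcal R=\ran\Delta_Y+\ran\Delta_Z$. By Lemma \ref{lem:rank}, the $m^2$ operators $Y^aZ^b$ with $0\le a,b<m$ map $\mathcal R$ into one space $(\HH_n+\mathcal F)\cap(\HH_n^\perp+\mathcal F')$. Its dimension is at most $\dim\mathcal F+\dim\mathcal F'\le Cm$. So, for a sufficiently large fixed $m$, their restrictions to $\mathcal R$ are linearly dependent:
\[
\sum_{a,b}t_{ab,n}Y^aZ^b\Delta_U=0\quad(U=Y,Z),\qquad\max_{a,b}|t_{ab,n}|=1 .
\]
Pass to a further subsequence on which $t_{ab,n}\to t_{ab}$, and put $R_0(x,\theta)=\sum t_{ab}\beta(x)^ae_b(\theta)$. This function is not identically zero.

For a finite sum $\varphi=\sum\varphi_b(x)e_b(\theta)$ with $\varphi_b\in C_c^\infty(\R)$, let $\operatorname{Op}\varphi=\sum\varphi_b(X)Z^b$. Then $\frac1n\tr(\operatorname{Op}\varphi\;\Pi_n)\to\iint_\Sigma\varphi$. From $Z^{-1}XZ=X+1/n$ we get, with errors $O(n^{-2})$ in norm,
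\[
Z^{-1}(\operatorname{Op}\varphi)Z-\operatorname{Op}\varphi\approx\tfrac1n\operatorname{Op}(\partial_x\varphi),\qquad
Y^{-1}(\operatorname{Op}\varphi)Y-\operatorname{Op}\varphi\approx\tfrac1n\operatorname{Op}\bigl(\ii\tfrac{\beta'}{\beta}\partial_\theta\varphi\bigr).
\]
Consequently
\[
\tr(\operatorname{Op}\varphi\;\Delta_Z)\to\iint_\Sigma\partial_x\varphi,\qquad
\tr(\operatorname{Op}\varphi\;\Delta_Y)\to\iint_\Sigma\ii\frac{\beta'}{\beta}\,\partial_\theta\varphi .
\]
Also $\operatorname{Op}(\varphi R_0)-(\operatorname{Op}\varphi)\sum t_{ab,n}Y^aZ^b$ tends to zero in norm. Since $\Delta_U$ has bounded trace norm, both limits vanish when $\varphi$ is replaced by $\varphi R_0$. As $\beta'$ has no zeros, this says that $R_0\nabla1_\Sigma=0$ in the sense of distributions. Define $R$ by $R(x,e^{\ii\theta})=(x+\ii)^mR_0(x,\theta)$.
\end{proof}

\subsection{Uniqueness of the limit}

We detect a limit set by an exponentially small quantity, to which Theorem \ref{th:compare} applies. For an open arc $Q\subset E$ and $u=(u_0,\dots,u_k)$, put
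\begin{equation}\label{eq:testnorm}
\tn u^2=\int_\T w_n|u_0-u_1-\dots-u_k|^2+\int_{\T\setminus Q}|u_0|^2+e^{-2(C_0+1)n}\sum_{i=0}^k\|u_i\|^2 .
\end{equation}
By H3, this norm has the form considered in Section \ref{sec:compare}.

\begin{lemma}\label{lem:test}
Let $J$ be a bounded open interval such that $J\times Q$ is contained in a limit set $\Sigma$. There are $c>0$ and open intervals $J_0,\dots,J_k$, with $\overline{J_0}\subset J$ and $\overline{J_i}\subset K_i$ for $i\ge1$, having the following property. For all large $n$ in the subsequence defining $\Sigma$, some nonzero $u\in\VV_n(\mathbf J)$ satisfies $\tn u\le e^{-cn}\|u_0\|$.
\end{lemma}
\begin{proof}
Choose intervals $J_*\Subset J_0\Subset J$ and an arc $Q_*\Subset Q$, and put $2\alpha=|J_*\times Q_*|$. For a small $\delta>0$, obtain $J_i$ from $K_i$ by removing a piece of length $\delta$ at each end.

Convolve the indicators of the arcs $\beta(J_*)$ and $Q_*$ with the normalized kernel $\cos^{2s}(\theta/2)$, where $s=\lfloor\delta n\rfloor$. This gives Laurent polynomials $\varphi_n$ and $\chi_n$ of degree at most $\delta n$, with values in $[0,1]$ on the circle. They converge a.e.\ to these indicators, and they are exponentially small outside $\beta(J_0)$ and $Q$, respectively.

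Let $T=\varphi_n(Y)\chi_n(Z)$. Then $\frac1n\tr(T\Pi_n)\to2\alpha$, because $\sigma_n\to1$ on $J\times Q$. The operator $T\Pi_n$ has norm at most $1$ and rank at most $n$, so at least $\alpha n$ of its singular values exceed $\alpha/2$. Thus $\|Th\|\ge\frac\alpha2\|h\|$ on a subspace of $\HH_n$ of dimension at least $\alpha n$. On this subspace impose
\[
Th\in w_n^{1/2}\PP_n(J_1\cup\dots\cup J_k),\qquad[\varphi_n(Y),1_Q]\,\chi_n(Z)h=0 .
\]
By Lemma \ref{lem:rank}, these are at most $C\delta n$ linear conditions, with $C$ independent of $\delta$. If $C\delta<\alpha$, there is a solution with $\|h\|=1$.

Write $Th=w_n^{1/2}(u_1+\dots+u_k)$ with $u_i\in\PP_n(J_i)$, and let $u_0=P_{J_0}Th$. Both $Th-u_0$ and
\[
1_{\T\setminus Q}Th=\varphi_n(Y)1_{\T\setminus Q}\,\chi_n(Z)h
\]
are exponentially small. Since $w_n=1$ on $Q$ and $w_n\le1$, the first two terms of \eqref{eq:testnorm} are exponentially small. So is the third, by \eqref{eq:Remez}. Finally, $\|u_0\|\ge\alpha/3$ for large $n$.
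\end{proof}

\begin{theorem}\label{th:omega}
Let $K$, $E$ and $\eps_n$ be as in H1--H3. There is a set $\Omega\subset\R\times E$, depending only on $(K,E,\gamma)$, such that $1_E\sigma_n\to1_\Omega$ in $L^2(\R\times\T)$. Moreover:
\begin{itemize}
\item[\textup{(i)}] $\Omega$ is a union of components of $\{(x,\theta)\in\R\times E:R(x,e^{\ii\theta})\ne0\}$, for a nonzero polynomial $R$ whose degree is bounded in terms of the numbers of intervals and arcs;
\item[\textup{(ii)}] $\Omega$ contains $K\times E$ and increases with $K$;
\item[\textup{(iii)}] $\Omega=K\times E$ if $\gamma=0$, and $|\Omega|=|K|$ if $\gamma=\infty$.
\end{itemize}
\end{theorem}
\begin{proof}
Suppose that two limit sets $\Sigma$ and $\Sigma'$ differ over $E$. The curves of Lemma \ref{lem:curve} are closed null sets. So, after exchanging the two sets if necessary, some rectangle $J\times Q$ with $Q\subset E$ is contained in $\Sigma$ and disjoint from $\Sigma'$.

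Take $\mathbf J$ and $c$ from Lemma \ref{lem:test}. Choose $\mathbf J'$ with $J_0\Subset J_0'\Subset J$ and $J_i\Subset J_i'\Subset K_i$. By Theorem \ref{th:compare}, for \emph{every} large $n$ there is $u\in\VV_n(\mathbf J')$ with
\[
\|u_0\|_\infty=1,\qquad\tn u\le e^{-cn/2}.
\]
Put $p=u_1+\dots+u_k$, and let $q$ range over the polynomials in $e_1$ of degree at most $\delta n$. If $\delta$ is small, then $qu_0\in\PP_n(J)$ and $qp\in\PP_n(K)$, and \eqref{eq:factor} gives $\|qu_0\|\ge e^{-cn/4}\|q\|_\infty$. Therefore every $h=qu_0$ satisfies
\[
\|1_Q\Pi_nP_Jh-h\|\le\|h-w_n^{1/2}qp\|+\|1_{\T\setminus Q}h\|\le3e^{-cn/4}\|h\| .
\]
These functions $h$ form a space of dimension at least $\delta n$. So $\|1_Q\Pi_nP_J\|_2^2\ge\delta n/2$ for all large $n$, which contradicts \eqref{eq:traces} for $\Sigma'$.

All limit sets therefore have the same part $\Omega$ over $E$. With Lemmas \ref{lem:compact} and \ref{lem:curve}, this proves the convergence and (i). Two sequences of shifts with the same $\gamma$ give the same $\Omega$, because the convergence also holds for the sequence that alternates between them.

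For (ii), note that $\Pi_nw_n^{1/2}P_K=w_n^{1/2}P_K$ and that $w_n^{1/2}\to1_E$ uniformly. By \eqref{eq:traces}, $\|1_E\Pi_nP_K-1_EP_K\|_2^2=o(n)$, so $\Omega\supset K\times E$. Also, $|\Omega\cap(J\times Q)|=\lim\frac1n\|\Pi_n1_QP_J\|_2^2$ for arcs $Q\subset E$, and this increases with $K$.

For (iii), suppose that $\Omega\ne K\times E$. By (i) and (ii), $\Omega$ contains a rectangle $J\times Q$ with $J\cap K=\emptyset$. In Lemma \ref{lem:test}, $u_0$ is then orthogonal to $u_1,\dots,u_k$. Hence $\eps_n^{1/2}\|u_0\|\le\tn u\le e^{-cn}\|u_0\|$, and $\gamma>0$. If $\gamma=\infty$, then $\|1_{\T\setminus E}\Pi_n\|\le\eps_n^{1/2}e^{C_0n}\to0$, so every limit set equals $\Omega$.
\end{proof}

\section{Geometric mean of GLT matrix-sequences}\label{sec:mean}

We first pass from the weight $w_n$ to the block symbol $f$. Let $\Theta_n=D_n(1_KI)$ and $B_n=T_n(f)$, and consider the regularized Schur complement
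\[
S_n(\eps)=B_n-B_n\Theta_n(\Theta_nB_n\Theta_n+\eps I)^{-1}\Theta_nB_n .
\]
It is the error covariance in the prediction problem of the introduction.

\begin{lemma}\label{lem:schur}
Under H1--H3, $\{S_n(\eps_n)\}_n\glt(1-1_\Omega)f$.
\end{lemma}
\begin{proof}
Let $\Pi_n$ act componentwise on $L^2(\T;\C^r)$. Put $f_n=f+\eps_nI$, and let $\Pi_n'$ be the orthogonal projection onto $f_n^{1/2}\PP_n(K)^r$. This space equals $g_n\HH_n^r$, where $g_n=w_n^{-1/2}f_n^{1/2}$. The $g_n$ converge uniformly to $g=f^{1/2}+1_{\T\setminus E}I$, which is bounded and positive definite a.e.

Since $(I-\Pi_n')g_n\Pi_n=0$, relation \eqref{eq:traces} gives, for each $\eta>0$,
\[
\|(I-\Pi_n')\Pi_n\|_2\le\|\Pi_n-g_n\Pi_n(g+\eta I)^{-1}\|_2\le\|\Pi_n\,\eta(g+\eta I)^{-1}\|_2+o(\sqrt n).
\]
Along a subsequence with limit set $\Sigma$, the square of the last norm, divided by $n$, tends to $\iint_\Sigma\|\eta(g+\eta I)^{-1}\|_2^2$. This integral tends to zero with $\eta$, because $|\Sigma|<\infty$. The two projections have the same rank. So, by Lemma \ref{lem:compact},
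\[
\|\Pi_n'-\Pi_n\|_2^2=2\|(I-\Pi_n')\Pi_n\|_2^2=o(n).
\]

By the formula for an orthogonal projection,
\[
B_n-S_n(\eps_n)=V_n^*ff_n^{-1/2}\,\Pi_n'\,f_n^{-1/2}fV_n .
\]
Here $ff_n^{-1/2}\to f^{1/2}$ uniformly. Using \eqref{eq:traces} again, this matrix differs from $V_n^*f\Pi_nV_n$ by $o(\sqrt n)$ in Frobenius norm. By Theorem \ref{th:omega}, $s_n[f\Pi_n]=f\sigma_n\to f1_\Omega$ in $L^2$. Lemma \ref{lem:column} completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Assume H1--H3, let $\Omega=\Omega(K,E,\gamma)$ be the region of Theorem \ref{th:omega}, and let $\psi$ be as in \eqref{eq:main}. Then
\[
\{G(C_n+\eps_nI,T_n(f))\}_n\glt\psi,\qquad\{G(C_n+\eps_nI,T_n(f))\}_n\sim_\lambda\psi .
\]
\end{theorem}
\begin{proof}
For HPD matrices, the parallel sum $A:B=(A^{-1}+B^{-1})^{-1}$ satisfies \cite{AD,KA}
\begin{equation}\label{eq:parallel}
\langle(A:B)v,v\rangle=\min_a\bigl(\langle Aa,a\rangle+\langle B(v-a),v-a\rangle\bigr),\qquad
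G(A,B)=\frac1\pi\int_0^\infty\bigl((tA):B\bigr)\,\frac{dt}{t^{3/2}} .
\end{equation}
Let $A_n=C_n+\eps_nI$ and $\Phi_n(t)=(tA_n):B_n$. Fix $t>0$, and put $\Theta_n'=I-\Theta_n$ and $S_n=S_n(t\eps_n)$. The shifts $t\eps_n$ have the same rate $\gamma$, so $\{S_n\}_n\glt(1-1_\Omega)f$.

By H1, $A_n\Theta_n=\Theta_nA_n=\eps_n\Theta_n$. Minimizing in \eqref{eq:parallel} first over $\Theta_na$ and then over $\Theta_n'a$ gives
\[
\Phi_n(t)=S_n-S_n\Theta_n'M_n^{-1}\Theta_n'S_n,\qquad M_n=\Theta_n'(S_n+tA_n)\Theta_n'+\Theta_n .
\]
The symbol of $\{M_n\}_n$ is $I$ for $x\in K$ and at least $t\kappa$ for $x\notin K$, so it is invertible a.e. Recall that $\Omega\supset K\times E$. By GLT 3, the sequence $\{\Phi_n(t)\}_n$ is GLT, with symbol $(t\kappa):f$ on $([0,1]\times E)\setminus\Omega$ and $0$ elsewhere.

It remains to integrate in $t$. We have $\Phi_n(t)\le tA_n$ and $\Phi_n(t)\le B_n$, and $\Phi_n(t)\le\Phi_n(t')\le\frac{t'}t\Phi_n(t)$ for $t\le t'$. Given $0<\eta<1$, divide $[\eta^2,\eta^{-2}]$ by nodes with $t_{l+1}\le(1+\eta)t_l$, and put
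\[
G_{n,\eta}=\frac1\pi\sum_l\Phi_n(t_l)\int_{t_l}^{t_{l+1}}t^{-3/2}\,dt .
\]
These inequalities, together with $G(A,B)\le\frac12(A+B)$, give
\[
0\le G(A_n,B_n)-G_{n,\eta}\le2\eta(A_n+B_n).
\]
By GLT 1, the proportion of eigenvalues of $A_n+B_n$ above $\eta^{-1/2}$ has an upper limit that tends to zero with $\eta$. Hence the $G_{n,\eta}$ approximate $G(A_n,B_n)$ as required in GLT 4. The same estimate for $\kappa$ and $f$ shows that their symbols tend to $\psi$ a.e. Apply GLT 4 and then GLT 1.
\end{proof}

\section{Explicit symbols and examples}\label{sec:examples}

\subsection{One interval}

Let $K=(x_0-\rho,x_0+\rho)$, and let $\phi$ equal $0$ on $E$ and $\gamma$ on $\T\setminus E$. Let $W$ be the supremum of the subharmonic functions $u$ on the cylinder with
\[
u\le\rho|y|+O(1),\qquad u\le\phi\ \text{ on }\T .
\]
This is the classical weighted Green function \cite{ST}, and we recall its properties. If $u$ is admissible, so is $u(\cdot+\tau)-C\sqrt{|\tau|}$ for small complex $\tau$. Thus $W$ is continuous and admissible. It is even in $y$, it is at least $\rho|y|$, and it is harmonic off the contact set $\Lambda=\{\theta\in\T:W=\phi\}$, which contains $E$. Hence
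\[
W(\zeta)=\text{const}+\int_\Lambda\log\Bigl|\sin\frac{\zeta-t}2\Bigr|\,d\nu(t),
\]
where $\nu$ is a positive measure of mass $2\rho$, a multiple of the weighted equilibrium measure.

By this formula, $W$ is strictly concave on each component of $\T\setminus\Lambda$. Such a component cannot have both endpoints outside $E$, since $W$ would then exceed $\gamma$ inside it. So $\Lambda$ has finitely many boundary points. In its interior, Schwarz reflection gives
\[
W(\theta-\ii y)=\phi(\theta)+\lambda(\theta)|y|+O(y^2)
\]
locally uniformly, and $2\lambda$ is the density of $\nu$ there.

\begin{theorem}\label{th:one}
If $K=(x_0-\rho,x_0+\rho)$, then $\Omega=\{(x,\theta):\theta\in E,\ |x-x_0|<\lambda(\theta)\}$.
\end{theorem}
\begin{proof}
Let $\Sigma$ be a limit set. For $p\in\PP_n(K)$ with $\|w_n^{1/2}p\|\le1$, inequality \eqref{eq:BW} shows that $\frac1n\log|p|-x_0y-o(1)$ is admissible. Hence
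\[
|e^{-\ii nx_0\zeta}p(\zeta)|\le e^{nW(\zeta)+o(n)},
\]
uniformly in $p$. On compact subsets of $\T\setminus\Lambda$, the function $w_n^{1/2}p$ is therefore exponentially small. So $\Sigma\subset\R\times\Lambda$.

Let $Q$ be a closed arc in the interior of $\Lambda$ that contains no endpoint of $E$. Let $\lambda'>\max_Q\lambda$, and let $s=\lceil\eta n\rceil$ with $\eta$ small. Near $Q$ we have $W\le\phi+\lambda'|y|$. Cauchy's estimate on circles of radius $s/(n\lambda')$ gives
\[
w_n^{1/2}|(X-x_0)^sp|\le e^{o(n)}(\lambda')^s\quad\text{on }Q .
\]
If $p$ vanishes to order $s$ at both ends of $Q$, then $\|(X-x_0)^s(1_Qw_n^{1/2}p)\|$ obeys the same bound. For such $p$, and for an interval $J$ with $\dist(x_0,J)>\lambda'$, the norm $\|P_J1_Qw_n^{1/2}p\|$ is exponentially small. Thus $\|P_J1_Q\Pi_n\|_2^2\le2s+o(1)$. Since $\eta$ is arbitrary, \eqref{eq:traces} gives $|\Sigma\cap(J\times Q)|=0$.

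It follows that $\Sigma\subset\{\theta\in\Lambda,\ |x-x_0|<\lambda(\theta)\}$. The larger set has measure at most $\nu(\T)=2\rho$, and $|\Sigma|=2\rho$ by Lemma \ref{lem:compact}. So the two sets coincide.
\end{proof}

\subsection{Example 1: one interval and one arc}

Let $E=[-\omega,\omega]$ with $0<\omega<\pi$, and put $\gamma_c=2\rho\operatorname{arccosh}(1/\sin\frac\omega2)$. For $0<\gamma<\gamma_c$, define $\omega'\in(\omega,\pi)$ by
\[
\gamma=\rho\int_\omega^{\omega'}\sqrt{\frac{\cos t-\cos\omega'}{\cos\omega-\cos t}}\;dt .
\]
The right side increases from $0$ to $\gamma_c$ as $\omega'$ goes from $\omega$ to $\pi$. For $\gamma\ge\gamma_c$, put $\omega'=\pi$. Then, for $y>0$ and with the principal square root,
\[
W(\zeta)=\rho\operatorname{Re}\int_\omega^\zeta\ii\sqrt{\frac{\cos t-\cos\omega'}{\cos t-\cos\omega}}\;dt .
\]
Indeed, the even extension of the right side is subharmonic and equals $\rho|y|+O(1)$. On $\T$ it vanishes on $E$, increases to $\min(\gamma,\gamma_c)$ as $|\theta|$ goes from $\omega$ to $\omega'$, and is constant beyond. It is harmonic wherever it does not touch $\phi$. So it equals $W$ by the maximum principle. Theorem \ref{th:one} now gives
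\begin{equation}\label{eq:arc}
\Omega=\Bigl\{(x,\theta):\ |\theta|<\omega,\quad|x-x_0|<\rho\sqrt{\frac{\cos\theta-\cos\omega'}{\cos\theta-\cos\omega}}\Bigr\}.
\end{equation}
The region grows with $\gamma$ on $(0,\gamma_c)$ and is constant afterwards.

\begin{corollary}\label{cor:sharp}
Under H1--H3, formula \eqref{eq:conj} holds for $A_n=C_n+\eps_nI$ and $B_n=T_n(f)$ if and only if $\gamma=0$.
\end{corollary}
\begin{proof}
The function $\widetilde G(\kappa,f)$ equals the positive definite matrix $G(\kappa,f)$ on $([0,1]\setminus K)\times E$, and it is zero elsewhere. If $\gamma=0$, it equals $\psi$ by Theorem \ref{th:omega}(iii).

Let $\gamma>0$. Choose an interval $K_i=(x_0-\rho,x_0+\rho)$ adjacent to an interval of $[0,1]\setminus K$. Enlarging $E$ to a single proper arc decreases $W$, and hence decreases $\lambda$ on $E$. By \eqref{eq:arc}, therefore, $\lambda>\rho$ in the interior of $E$. Since $\Omega(K,E,\gamma)\supset\Omega(K_i,E,\gamma)$, the symbol $\psi$ vanishes on a subset of $([0,1]\setminus K)\times E$ of positive measure.
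\end{proof}

\subsection{Example 2: a mean that disappears}

As in the first example of \cite{IKLS}, take $r=1$ and $a=1_{[1/2,1]}$. Thus $K=(0,\frac12)$ and $x_0=\rho=\frac14$. Let $f=1_{[-\omega,\omega]}$ with $\sin\frac\omega2=\frac13$. Then $e^{2\gamma_c}=3+2\sqrt2<6$. For $\gamma\ge\gamma_c$, the half-width in \eqref{eq:arc} is at least $\frac34$, so $\Omega\supset[0,1]\times E$. Theorem \ref{th:main} gives
\[
\{G(D_n(a)+n^{-4}I,\,T_n(f))\}_n\glt a(x)f(\theta),\qquad
\{G(D_n(a)+6^{-n}I,\,T_n(f))\}_n\glt0 .
\]
In both cases the inputs are uniformly bounded and have the scalar symbols $a$ and $f$. If the shift alternates between $n^{-4}$ and $6^{-n}$, the mean has no spectral distribution at all. So the existence of the limit in H3 cannot be omitted.

\begin{remark}
The proofs in \cite[Section 3]{IKLS} treat $\{G(A_n+\eta I,B_n)\}_n$, as $\eta\to0$, as an approximation of $\{G(A_n,B_n)\}_n$ in the sense of GLT 4. Example 2 shows that this step fails in general.
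\end{remark}

\section{Conclusion}\label{sec:concl}

Under H1--H3 the geometric mean is a GLT sequence, although neither input symbol is invertible a.e. Its symbol is determined by the two input symbols and by one more number, the exponential rate $\gamma$ of the shift. For $\gamma>0$ the dependence is not pointwise: the two zero sets together create a region with algebraic boundary on which the mean vanishes.

Three problems are left open. The first is to compute the curve when $K$ has several components. The second is to treat block symbols of intermediate rank. The third is the multilevel case, where both the bounded rank commutators of Section \ref{sec:region} and the division by $z-z_0$ in Section \ref{sec:compare} need a replacement.

\begin{thebibliography}{99}

\bibitem{AKS} Ahmad, D., Khan, M.F., Serra-Capizzano, S. Matrix-sequences of geometric means in the case of hidden (asymptotic) structures. \textit{Mathematics} \textbf{2025}, \emph{13}, 393.

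\bibitem{AD} Anderson, W.N., Duffin, R.J. Series and parallel addition of matrices. \textit{J. Math. Anal. Appl.} \textbf{1969}, \emph{26}, 576--594.

\bibitem{BGS} Barbarino, G., Garoni, C., Serra-Capizzano, S. Block generalized locally Toeplitz sequences: theory and applications in the unidimensional case. \textit{Electron. Trans. Numer. Anal.} \textbf{2020}, \emph{53}, 28--112.

\bibitem{BT} Beckermann, B., Townsend, A. On the singular values of matrices with displacement structure. \textit{SIAM J. Matrix Anal. Appl.} \textbf{2017}, \emph{38}, 1227--1248.

\bibitem{BE} Boucksom, S., Eriksson, D. Spaces of norms, determinant of cohomology and Fekete points in non-Archimedean geometry. \textit{Adv. Math.} \textbf{2021}, \emph{378}, 107501.

\bibitem{CS} Coifman, R.R., Semmes, S. Interpolation of Banach spaces, Perron processes, and Yang--Mills. \textit{Amer. J. Math.} \textbf{1993}, \emph{115}, 243--278.

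\bibitem{FLST} Ferri, S., Loi, V., Serra-Capizzano, S., Tento, G. Karcher means of structured matrices are asymptotically structured: a study via Schatten estimates for the additive Richardson iteration. arXiv:2611.27335, \textbf{2026}.

\bibitem{Fin} Finski, S. Small eigenvalues of Toeplitz operators, Lebesgue envelopes and Mabuchi geometry. arXiv:2502.01554, \textbf{2025}.

\bibitem{GS} Garoni, C., Serra-Capizzano, S. \textit{Generalized Locally Toeplitz Sequences: Theory and Applications. Vol. I}; Springer: Cham, 2017.

\bibitem{GHM} Gomez, L., Huber, H., Mayeli, A. Displacement structure and eigenvalue bounds for multiband prolate matrices. arXiv:2610.32082, \textbf{2026}.

\bibitem{Hua} Huang, X. Polynomial spaces are locally Paley--Wiener: spectral geometry and sampling redundancy. arXiv:2611.25844, \textbf{2026}.

\bibitem{IKLS} Ilyas, A., Khan, M.F., Loi, V., Serra-Capizzano, S. Geometric means of HPD GLT matrix-sequences: a maximal result beyond invertibility assumptions on the GLT symbols. arXiv:2505.03256, \textbf{2025}.

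\bibitem{KNPS} Katzarkov, L., Noll, A., Pandit, P., Simpson, C. Harmonic maps to buildings and singular perturbation theory. \textit{Comm. Math. Phys.} \textbf{2015}, \emph{336}, 853--903.

\bibitem{KA} Kubo, F., Ando, T. Means of positive linear operators. \textit{Math. Ann.} \textbf{1980}, \emph{246}, 205--224.

\bibitem{LR} Lightstone, A.H., Robinson, A. \textit{Nonarchimedean Fields and Asymptotic Expansions}; North-Holland: Amsterdam, 1975.

\bibitem{LKMV} Liv\v sic, M.S., Kravitsky, N., Markus, A.S., Vinnikov, V. \textit{Theory of Commuting Nonselfadjoint Operators}; Kluwer: Dordrecht, 1995.

\bibitem{Lub} Lubinsky, D.S. An update on local universality limits for correlation functions generated by unitary ensembles. arXiv:1604.03133, \textbf{2016}.

\bibitem{Par} Parreau, A. Compactification d'espaces de repr\'esentations de groupes de type fini. \textit{Math. Z.} \textbf{2012}, \emph{272}, 51--86.

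\bibitem{Poo} Poonen, B. Maximally complete fields. \textit{Enseign. Math.} \textbf{1993}, \emph{39}, 87--106.

\bibitem{PW} Pusz, W., Woronowicz, S.L. Functional calculus for sesquilinear forms and the purification map. \textit{Rep. Math. Phys.} \textbf{1975}, \emph{8}, 159--170.

\bibitem{ST} Saff, E.B., Totik, V. \textit{Logarithmic Potentials with External Fields}; Springer: Berlin, 1997.

\end{thebibliography}
\end{document}
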